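# Balanced Meta Curvature-Aware Minimization Is a Tensor Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Curvature-Aware Minimization (MeCAM) penalizes a central difference of the loss along the normalized gradient, with the aim of lowering the largest Hessian eigenvalue. A central difference measures curvature in one direction only, and at a minimizer the gradient has no direction. We determine which direction the algorithm selects. Near a manifold of minimizers, full-batch MeCAM with equal weights runs a damped power iteration on the *third* derivative of the loss. Under two conditions on that tensor, we prove that from random initialization, at a fixed learning rate, the gradient locks onto a local maximizer of the associated cubic form. The set of possible limits does not depend on the Hessian. We then derive the slow drift along the manifold. In label-smoothed logistic regression on nearly orthonormal inputs, the limiting full-batch gradient singles out one training example. In a network on orthonormal inputs, the drift lowers at most one Hessian eigenvalue and freezes the others. Finally, an arbitrarily small cubic term in the loss can make MeCAM perform gradient ascent on the curvature it was designed to minimize.

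## 1. Introduction

An overparameterized model has many parameter vectors with the same training loss, and the optimizer decides which one is returned. Sharpness-Aware Minimization (SAM) [2] was designed to return a flat one. Its full-batch behavior is explained by an alignment. Near a manifold of minimizers, the gradient turns toward the top eigenvector of the Hessian, and the iterates then descend the top eigenvalue $\lambda_{\max}$ [3, 4].

Chen *et al.* [1] introduced MeCAM to target curvature directly. Their metric $\mathcal C=\|\nabla^2f\|/(\|\nabla f\|^2+1)$ equals $\lambda_{\max}$ at a minimizer. To make it tractable, they replace the Hessian by a central difference along the normalized gradient $u$. This measures $u^\top\nabla^2f\,u$, so everything depends on where $u$ points late in training. *Which curvature does MeCAM actually minimize?*

The theory of SAM does not answer this question. Its alignment is produced by the term $\rho\nabla^2f\,u$ in the update, where $\rho$ is the perturbation radius, and a central difference cancels exactly that term. We show that the next term creates an alignment of its own, toward a direction in which the valley is locally most lopsided.

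We prove three things. (1) From random initialization, the gradient locks onto an eigenvector of the third-derivative tensor within $\log^2(1/\rho)$ steps (Theorem 3.3). (2) Once locked, the iterates follow an explicit flow on the manifold of minimizers, with error $O(\rho^2)$ at a fixed learning rate (Theorem 3.4). (3) This flow descends $\mathcal C$ in codimension one. In higher codimension, MeCAM can attend to a single training example, and it can raise every nonzero Hessian eigenvalue (Section 4).

## 2. Related Work

### 2.1. Sharpness-Based Methods

Bartlett *et al.* [3] proved that SAM on a convex quadratic ends in an oscillation along the top eigenvector. The closest result to ours is that of Wen *et al.* [4], who proved that full-batch SAM with small learning rate and radius follows the Riemannian gradient flow of $\lambda_{\max}$. CR-SAM [5] used a central difference along the gradient before MeCAM did, motivated in part by the view that the gradient is a direction of high curvature. Si and Yun [6] and Adly and Le [7] studied the gradient floor of order $\rho$ caused by a constant radius. For the balanced update, we find a floor of order $\rho^2$ and identify its direction.

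### 2.2. Drift Along Minimizers

Slow motion along minimizers has been derived for SGD [8] and for gradient methods at the edge of stability [9, 10, 11]. We adopt the manifold setting of [4, 8, 9]. In the deterministic analyses, the third derivative enters after a Hessian eigenvector has been selected. Here it makes the selection. Li *et al.* [8] showed that suitably structured noise can produce a drift with no regularizer. Our examples need no noise. Lopsided valleys in deep networks were documented by He *et al.* [12].

### 2.3. Tensor Eigenvectors

Tensor eigenvectors were introduced by Qi and Lim [13]. Kolda and Mayo [14] related the stable fixed points of a shifted power method to local maximizers on the sphere. Anandkumar *et al.* [15] identified these maximizers for orthogonally decomposable tensors, and Ge and Ma [16] studied nonorthogonal components. The quartic potential below is a relative of the variational principles of Auchmuty and Han [17]. Our saddle-avoidance proof uses the preimage argument of Lee *et al.* [18] and the thin-slab argument of Jin *et al.* [19]. The new difficulty is that our iteration is discontinuous at the origin and can be singular near it.

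## 3. Methodology

### 3.1. Preliminaries

#### 3.1.1. Problem Definition

Let $f:\mathbb R^k\to\mathbb R$ be $C^\infty$ with $L$-Lipschitz gradient. Let $\Gamma$ be a smooth embedded manifold of local minimizers, of codimension $m\ge1$, on which $\nabla^2f$ has rank $m$. An isolated minimizer is allowed.

For $p\in\Gamma$, let $P_p$ be the orthogonal projector onto the tangent space and $N_p$ the normal space. The restriction $H_p$ of the Hessian to $N_p$ is positive definite, and we put $\|y\|_p^2=\langle y,H_p^{-1}y\rangle$. We write $\pi$ for the nearest-point projection onto $\Gamma$, and $\hat y=y/\|y\|$. Constants may depend on $f$, the dimension, the learning rate $\eta$ and the weight $\alpha$, but never on $\rho$. All proofs are in Supplementary Material A.

#### 3.1.2. Objective of MeCAM

Let $u=\nabla f(\theta)/\|\nabla f(\theta)\|$, with $u=0$ at critical points. The objective derived in [1] is
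$$f(\theta)+\alpha\big(f(\theta+\rho u)+f(\theta-\rho u)-2f(\theta)\big),\qquad\alpha>0,$$
and it is differentiated with $u$ held fixed. This gives $\theta_{t+1}=\Psi(\theta_t)$, where
$$\Psi(\theta)=\theta-\eta\big[(1-2\alpha)\nabla f(\theta)+\alpha\nabla f(\theta+\rho u)+\alpha\nabla f(\theta-\rho u)\big].\tag{1}$$

We call (1) *balanced MeCAM*. It is the update in the convergence proof of [1], taken here with full batches, constant $\eta$ and $\rho$, and no stabilizing constant in the denominator of $u$. The experiments of [1] add Adam, mini-batches, MixStyle and possibly unequal weights. Our theorems do not cover those additions.

Put $\kappa=\alpha\rho^2$. Taylor's formula gives
$$\Psi(\theta)=\theta-\eta\nabla f(\theta)-\eta\kappa\,Q(\theta,u,\rho),\qquad Q=\int_{-1}^1(1-|h|)\,\nabla^3f(\theta+h\rho u)[u,u]\,dh.\tag{2}$$

### 3.2. Skew Tensor

Let $S_p$ be the restriction of $-\nabla^3f(p)$ to $N_p\times N_p\times N_p$. It measures the asymmetry of the valley, since
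$$f(p-hv)-f(p+hv)=\tfrac13h^3S_p[v,v,v]+O(h^5),\qquad v\in N_p.$$
We regard $S_p[v,v]$ as a vector in $N_p$ and $S_p[v]$ as a symmetric operator on $N_p$. The first lemma describes MeCAM once the gradient has fallen to order $\kappa$.

**Lemma 3.1.** *Fix $R>0$ and a compact set $\Gamma_0\subset\Gamma$. For $\theta$ near $\Gamma_0$, put $p=\pi(\theta)$ and $y=(I-P_p)\nabla f(\theta)/\kappa$. Let $p^+,y^+$ be the same quantities at $\Psi(\theta)$. Uniformly for $0<\|y\|\le R$, we have $\theta=p+O(\rho^2)$, $\nabla f(\theta)/\kappa=y+O(\rho^2)$, and*
$$y^+=G_p(y)+O(\rho^2),\qquad G_p(y):=y-\eta H_p\big(y-S_p[\hat y,\hat y]\big),\tag{3}$$
$$p^+=p-\eta\kappa\,P_p\nabla^3f(p)[\hat y,\hat y]+O(\rho^4).\tag{4}$$

If $\eta H_p=I$, then $G_p(y)=S_p[\hat y,\hat y]$, which is the tensor power method. In general, $\eta H_p$ acts as a damping matrix.

Call $y\in N_p\setminus\{0\}$ a *skew vector* if $y=S_p[\hat y,\hat y]$. Equivalently, $\hat y$ is an eigenvector of $S_p$ with positive eigenvalue $\|y\|$. Put
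$$M_y=I-\frac{2}{\|y\|}S_p[\hat y]+2\hat y\hat y^\top .$$
A skew vector is a *peak* if $M_y\succ0$. A peak is *stable* if $\eta\lambda_{\max}(H_pM_y)<2$.

**Lemma 3.2.** *The nonzero fixed points of $G_p$ are the skew vectors. At a skew vector $y$, the following hold.*

*(a) $y$ is a peak if and only if $\hat y$ is a nondegenerate local maximizer of $S_p[v,v,v]$ on the unit sphere of $N_p$.*

*(b) The Jacobian $DG_p(y)=I-\eta H_pM_y$ is self-adjoint for $\|\cdot\|_p$. Its spectral radius is below $1$ if and only if $y$ is a stable peak. If $M_y$ has a negative eigenvalue, the Jacobian has an eigenvalue above $1$.*

The Hessian thus limits the learning rate, but it has no influence on which vectors are peaks. For the global result, call $p$ *regular* if two conditions hold.

- **(A1)** $S_p[w]\succ0$ for some $w\in N_p$.
- **(A2)** $M_y$ is invertible at every skew vector $y$ of $S_p$.

Condition (A2) holds for almost every tensor. Condition (A1) says that moving in some normal direction lowers all normal curvatures to first order. It is a real restriction, and we verify it in each case of Section 4. A regular point has finitely many peaks, and at least one.

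### 3.3. Implicit Bias of MeCAM

**Alignment analysis.** The following theorem applies to initial points far from $\Gamma$. It needs no gap in the Hessian spectrum.

**Theorem 3.3.** *Let $\Gamma_0\subset\Gamma$ be a compact set of regular points. There is $\eta_0>0$ with the following property for every fixed $\eta\in(0,\eta_0)$.*

*Let $\theta_0$ be random with a density, and suppose that gradient descent from $\theta_0$ with step $\eta$ almost surely converges to a point $p_0=p_0(\theta_0)\in\Gamma_0$. Run (1) from $\theta_0$ for $t_\rho=\lceil\log^2(1/\rho)\rceil$ steps. Then, as $\rho\to0$,*
$$\|\theta_{t_\rho}-p_0\|+\min_{y\text{ a peak at }p_0}\left\|\frac{\nabla f(\theta_{t_\rho})}{\alpha\rho^2}-y\right\|\longrightarrow0\quad\text{in probability}.\tag{5}$$
*Moreover, every peak at $p_0$ is stable.*

**Drift analysis.** By the implicit function theorem, a stable peak at $p$ continues uniquely and smoothly to nearby points of $\Gamma$. A starting point and a stable peak therefore determine the *skew flow*
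$$\dot p(\tau)=-P_{p(\tau)}\nabla^3f(p(\tau))[\hat y(\tau),\hat y(\tau)],\tag{6}$$
where $y(\tau)$ is a continuously varying stable peak at $p(\tau)$. The next theorem does not require regularity.

**Theorem 3.4.** *Let $(p(\tau),y(\tau))$ solve (6) on $[0,\tau_*]$. There are $\delta_0,C>0$ and $q\in(0,1)$ such that the following holds for all small $\rho$. Suppose that*
$$d_0:=\|\theta_0-p(0)\|\le\delta_0,\qquad\|\nabla f(\theta_0)/\kappa-y(0)\|\le\delta_0.$$
*Then, for $0\le t\le\tau_*/(\eta\kappa)$,*
$$\|\theta_t-p(\eta\kappa t)\|\le C(d_0+\rho^2),\qquad\left\|\frac{\nabla f(\theta_t)}{\kappa}-y(\eta\kappa t)\right\|\le C(d_0+\rho^2+q^t).$$

Theorem 3.3 supplies these hypotheses at time $t_\rho$, with $d_0\to0$ in probability. Hence MeCAM first goes where gradient descent goes, then selects a peak, and then follows (6) on any compact time interval on which that solution exists. Its excess loss during the drift is $O(\rho^4)$, since it stays within $O(\rho^2)$ of $\Gamma$.

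If $\hat y$ is a Hessian eigenvector with simple eigenvalue $\lambda$, the right side of (6) is $-\operatorname{grad}_\Gamma\lambda$. This always happens when $m=1$, so in codimension one the skew flow descends $\mathcal C$ as intended. For $m\ge2$, the outcome can be very different.

## 4. Case Studies

The first two cases use the label-smoothed logistic loss $\ell(z)=\log(1+e^z)-\nu z$, with $\nu\in(1/2,1)$. Its minimizer is denoted $z_*$.

### 4.1. Selection of One Training Example

Let $f(\theta)=\sum_{l=1}^n\ell(\langle x_l,\theta\rangle)$, with the labels $\pm1$ absorbed into the inputs $x_l$. Let $K$ be the Gram matrix of the inputs. The gradient is $\sum_l\ell'_lx_l$, where $\ell'_l=\ell'(\langle x_l,\theta\rangle)$ is the residual of example $l$.

**Theorem 4.1.** *Let $0<\delta\le1/10$. For almost every $K$ with $\|K-I\|\le\delta$, and all small $\eta$, the following holds. If $\theta_0$ has a density, then with probability tending to one as $\rho\to0$, MeCAM converges to a point at which one index $i$ satisfies*
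$$\ell'_i=\Theta(\rho^2),\qquad\sum_{l\ne i}|\ell'_l|\le7\delta^2\,\ell'_i.\tag{7}$$
*For small $\rho$, every index $i$ has an attracting fixed point satisfying (7).*

**Corollary 4.2.** *Let the inputs be independent $\mathcal N(0,I/k)$ vectors, with arbitrary labels and $k\ge2500n$. With probability at least $1-2e^{-n/2}-2/n$ over the inputs, Theorem 4.1 applies with $7\delta^2=175n/k$. On that event, the limiting gradient has absolute cosine at most $3\sqrt{\log n/n}$ with every eigenvector of the Hessian on $\Gamma$.*

A deterministic update that treats all examples alike therefore ends with a gradient that reveals one of them. For large $n$, this direction is nearly orthogonal to every Hessian eigenvector.

### 4.2. Flattening of One Training Example

Consider $f(W)=\sum_{i=1}^n\psi_i(Wx_i)$ with $n\ge2$ orthonormal inputs $x_i$, where $\psi_i(z)=\ell(Y_ih(z))$ and $Y_i=\pm1$. The function $h$ is smooth with bounded first and second derivatives. An example is a tanh network in which only the first layer is trained.

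Put $z_i=Wx_i$, and let $\Gamma$ be the set where $Y_ih(z_i)=z_*$ and $\nabla h(z_i)\ne0$ for all $i$. The nonzero Hessian eigenvalues on $\Gamma$ are $\lambda_i=\nu(1-\nu)\|\nabla h(z_i)\|^2$.

**Proposition 4.3.** *Suppose that at $p\in\Gamma$ each $\psi_i$ has nonzero third derivative in the direction $\nabla h(z_i)$. Then $p$ is regular and has exactly $n$ peaks, one for each example. Along the skew flow from the $i$-th peak, $z_i$ follows the Riemannian gradient flow of $\lambda_i$, and every other $z_j$ is constant.*

Along this flow, $\mathcal C$ never falls below the second largest initial eigenvalue. It does not fall at all unless the selected example is the sharpest.

### 4.3. Curvature Ascent

The direction of a peak is unchanged when $S_p$ is multiplied by a positive constant. An arbitrarily weak asymmetry can therefore steer the drift.

**Theorem 4.4.** *Let $\Omega\subset\mathbb R^d$ be an open ball, let $R_0>0$, and let $\Lambda:\mathbb R^d\to[2,\infty)$ be smooth with $\|\nabla\Lambda\|\le R_0$. There is a loss $f_0$ on $\mathbb R^d\times\mathbb R^{2d}$, with $\Gamma=\Omega\times\{0\}$ and nonzero Hessian eigenvalues $\Lambda$ (simple) and $\Lambda-1$, that has the following property.*

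*For every smooth vector field $X$ on $\mathbb R^d$ with $\|X\|\le R_0$, there is a smooth compactly supported $f_X$ that vanishes on $\Gamma$ together with its first two derivatives. For every $\varepsilon>0$ and $\eta<2/\sup_\Omega\Lambda$, each point of $\Gamma$ is regular for $f_0+\varepsilon f_X$ and has a unique peak, and the skew flow is $\dot p=X(p)$.*

Taking $X=\nabla\Lambda$ makes MeCAM perform gradient ascent on $\mathcal C$, raising all nonzero eigenvalues together. By Theorems 3.3 and 3.4, this happens from random initialization near $\Gamma$ for small $\eta$, already with three parameters. A rotational $X$ gives periodic orbits. The limiting flow of SAM [4] descends $\Lambda$ on every one of these losses.

## 5. Conclusion

Balanced MeCAM penalizes curvature along an eigenvector of the third derivative, which it finds by a damped tensor power iteration. This agrees with its design goal in codimension one. In higher codimension it can select one training example or increase the curvature metric. Three questions remain open: (1) the global dynamics when (A1) fails; (2) the continuation of the drift after the selected peak disappears; and (3) how much mini-batch noise or weight imbalance the alignment tolerates.

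# Supplementary Material

## A. Proofs

Positive constants $c,C$ may change from line to line. The Lebesgue measure of a set $A$ is written $|A|$.

### A.1. Proof of Lemma 3.1

Fix $\bar p\in\Gamma$ and parametrize $\Gamma$ near it by $p(s)$, with $p(0)=\bar p$. Let the columns of $E(s)$ be a smooth orthonormal frame of $N_{p(s)}$. We use the frame to identify $N_{p(s)}$ with $\mathbb R^m$, and write $H_s,S_s,G_s$.

Every $\theta$ near $\bar p$ has the form $p(s)+E(s)\xi$ with $\pi(\theta)=p(s)$. Put
$$z=E(s)^\top\nabla f(\theta)=H_s\xi+O(\|\xi\|^2).$$
Then $(s,z)$ is a smooth chart in which $\Gamma=\{z=0\}$. The gradient vanishes on $\Gamma$, so Hadamard's lemma gives a smooth matrix $B$ with
$$\nabla f=B(s,z)z,\qquad B(s,0)=E(s).\tag{8}$$
Setting $z=\kappa y$ proves the first two assertions.

Write $y=r\omega$ with $\|\omega\|=1$. Then $u=B\omega/\|B\omega\|$ is smooth in $(s,r,\omega,\rho)$, including at $r=0$ and $\rho=0$. So is $Z=By+Q(\theta,u,\rho)$. By (2), the step is $-\eta\kappa Z$. Hence
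$$s^+=s-\eta\kappa\int_0^1Ds(\theta-h\eta\kappa Z)Z\,dh,\qquad y^+=y-\eta\int_0^1Dz(\theta-h\eta\kappa Z)Z\,dh.$$
Both expressions are smooth and even in $\rho$. At $\rho=0$, we have $Z=Ey+\nabla^3f(p)[E\omega,E\omega]$ and $Dz=H_sE^\top$. In the coordinates $(s,y)$, the update is therefore
$$\mathcal G(s,y)=(s,G_s(y))+\rho^2\mathcal R(s,r,\omega,\rho),\tag{9}$$
where $\mathcal R$ is smooth for small $s$ and $\rho$, bounded $r\ge0$, and unit $\omega$. This gives (3).

Since $D\pi(p)=P_p$ and $P_pE=0$, the same integral formula applied to $\pi$ gives (4). Finitely many charts cover $\Gamma_0$. ∎

### A.2. Proof of Lemma 3.2

The description of the fixed points follows from the invertibility of $H_p$. At any $y=r\omega\ne0$,
$$DG_p(y)=I-\eta H_p+\frac{2\eta}{r}H_pS_p[\omega](I-\omega\omega^\top).\tag{10}$$
At a skew vector, $S_p[\omega]\omega=r\omega$. Thus (10) equals $I-\eta H_pM_y$, and $M_y\omega=\omega$.

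The Riemannian Hessian of $S_p[v,v,v]$ on the sphere at $\omega$ is $6S_p[\omega]-3rI$ restricted to $\omega^\perp$. This equals $-3rM_y$ on $\omega^\perp$, which proves (a).

The operator $H_pM_y$ is self-adjoint for $\|\cdot\|_p$ and similar to $H_p^{1/2}M_yH_p^{1/2}$. By Sylvester's law of inertia, its eigenvalues have the same signs as those of $M_y$. This proves (b). ∎

We also justify the genericity of (A2). For $y\ne0$, the derivative of $\|y\|^2y-S[y,y]$ with respect to the symmetric tensor $S$ is onto. At a zero, its derivative in $y$ is $\|y\|^2M_y$. By the parametric Sard theorem, all such derivatives are invertible for almost every $S$.

### A.3. Proof of Theorem 3.3

We first construct a Lyapunov function, which bounds the number of steps spent away from skew vectors. We then bound how strongly such steps can concentrate volume. Together, these bounds show that few trajectories linger at a saddle.

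#### A.3.1. A Smooth Lyapunov Function

Fix $p$ satisfying (A1) and drop it from the notation. Choose a unit vector $w$ and $\sigma>0$ with $S[w]\succeq\sigma I$. Put $e(y)=y-S[\hat y,\hat y]$. Then
$$\|e(y)\|\ge-\langle w,e(y)\rangle\ge\sigma-\|y\|.\tag{11}$$

**Lemma A.1.** *There are a smooth function $W$ on $N_p$ and constants $c,\eta_1>0$ such that*
$$W(G(y))\le W(y)-c\eta\|e(y)\|^2\qquad(y\ne0,\ 0<\eta<\eta_1).$$
*The constants, and the $C^1$ bounds of $W$ on bounded sets, are uniform over compact sets of points satisfying (A1).*

*Proof.* The potential $V(y)=\frac14\|y\|^4-\frac13S[y,y,y]$ has gradient $\|y\|^2e(y)$. It degenerates at the origin, so we tilt it there. Let $\chi$ be a smooth cutoff equal to $1$ for $\|y\|\le\sigma/4$ and $0$ for $\|y\|\ge\sigma/2$. For a small $\zeta>0$, put
$$W(y)=V(y)-\zeta\chi(y)\langle H^{-1}w,y\rangle.$$
We bound $\langle\nabla W,He\rangle$ in three regions.

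- For $0<\|y\|\le\sigma/4$, it is at least $-\zeta\langle w,e\rangle\ge\zeta\sigma/2$, by (11).
- For $\sigma/4\le\|y\|\le\sigma/2$, we have $\|e\|\ge\sigma/2$. It is then at least $\lambda_{\min}(H)\sigma^4/64-C\zeta$, which is positive for small $\zeta$.
- For $\|y\|\ge\sigma/2$, it equals $\|y\|^2\langle e,He\rangle$.

Since $e$ is bounded in the first two regions, $\langle\nabla W,He\rangle\ge c(1+\|y\|^2)\|e\|^2$ for all $y\ne0$.

If $\eta L\le1$, the step $G(y)-y=-\eta He$ has length at most $\|y\|+\|S\|$. Along it, $\|\nabla^2W\|\le C(1+\|y\|^2)$. Taylor's formula gives
$$W(G(y))-W(y)\le-(c\eta-C\eta^2)(1+\|y\|^2)\|e\|^2.$$
All constants depend only on $\sigma$, $\|S\|$, $\lambda_{\min}(H)$ and $L$. ∎

#### A.3.2. Preimages of Small Sets

We use the following sublevel estimate [20]. If $\varphi$ is smooth and $|\varphi^{(m)}|\ge1$ on an interval, then $\{|\varphi|\le h\}$ has measure at most $C_mh^{1/m}$.

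**Lemma A.2.** *Let $\eta L\le1/2$ and $R>0$. Let $\mathcal X$ be the set of $(s,y)$ with $s$ in a small closed ball and $0<\|y\|\le R$. There are $C>0$ and $\gamma\in(0,1)$ such that, for all small $\rho$ and all Borel sets $A$,*
$$|\mathcal X\cap\mathcal G^{-1}(A)|\le C|A|^\gamma.$$

*Proof.* By (9), the derivatives $\partial_s\mathcal G$ and $r\,\partial_y\mathcal G$ are smooth in $(s,r,\omega,\rho)$. Hence so is $\Delta=r^m\det D\mathcal G$. At $\rho=0$, equation (10) gives
$$\Delta=\det\big(r(I-\eta H_s)+2\eta H_sS_s[\omega](I-\omega\omega^\top)\big).$$
This is a polynomial of degree $m$ in $r$, with leading coefficient $\det(I-\eta H_s)\ge2^{-m}$. Thus $|\partial_r^m\Delta|\ge c$ for small $\rho$. Applying the sublevel estimate on each ray shows that
$$\mathcal X_h=\{(s,y)\in\mathcal X:r\le h\text{ or }|\Delta|\le h\}$$
has measure at most $Ch^{1/m}$ for small $h$.

At a point of $\mathcal X\setminus\mathcal X_h$, we have $|\det D\mathcal G|\ge ch$ and $\|D\mathcal G\|\le C/h$. The least singular value of $D\mathcal G$ is therefore at least $ch^k$. Within distance $h/2$ of that point, $\|D^2\mathcal G\|\le C/h^2$. Consequently,
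$$\|\mathcal G(x)-\mathcal G(x')\|\ge ch^k\|x-x'\|$$
on a ball of radius $c'h^{k+2}$ around it. The preimage of $A$ in that ball has measure at most $Ch^{-k^2}|A|$.

At most $Ch^{-k(k+2)}$ such balls cover $\mathcal X\setminus\mathcal X_h$. Hence
$$|\mathcal X\cap\mathcal G^{-1}(A)|\le Ch^{1/m}+Ch^{-2k^2-2k}|A|.$$
For small positive $|A|$, take $h=|A|^{1/(2k^2+2k+1)}$. For $|A|=0$, let $h\to0$. The remaining case is trivial because $\mathcal X$ is bounded. ∎

#### A.3.3. Approach to the Manifold

**Choice of the learning rate.** Condition (A1) holds with a common $\sigma$ on a compact neighborhood of $\Gamma_0$ in $\Gamma$. Choose $\eta_0\le\eta_1$ with $\eta_0L(1+2\|S_p\|/\sigma)\le1/2$ on that neighborhood. Every skew vector satisfies $\sigma\le\|y\|\le\|S_p\|$, so
$$\|DG_p(y)-I\|\le1/2.\tag{12}$$
In particular, all peaks are stable. At a regular point, the skew vectors are isolated and form a compact set, so they are finitely many. A global maximizer of the cubic form on the sphere gives a peak.

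**Localization.** Fix $\varepsilon>0$ and a noncritical point $\bar\theta$ whose gradient descent orbit converges to $\bar p\in\Gamma_0$. We will find a neighborhood $U$ of $\bar\theta$ in which the initial points making (5) larger than $\varepsilon$ have measure $o(1)$. This suffices: such points $\bar\theta$ carry full probability, countably many of the neighborhoods cover them, and $\theta_0$ has a density.

The gradient descent map is injective because $\eta L<1$. Hence the orbit of $\bar\theta$ contains no critical point. Let $\mathcal B$ be a ball containing the unit neighborhood of that orbit.

**Choice of the gradient threshold.** By (8), the gradient direction approaches $N_{\bar p}$ as $\theta\to\bar p$. The operator $I-\eta\nabla^2f(\bar p)$ is a strict contraction on $N_{\bar p}$. Writing $g_t=\nabla f(\theta_t)$, we obtain from (2) a neighborhood of $\bar p$ and a constant $q<1$ for which
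$$\|g_{t+1}\|\le q\|g_t\|+C_0\kappa,\qquad\|\theta_{t+1}-\theta_t\|\le\eta\|g_t\|+C_0\kappa.\tag{13}$$

Choose $R>\max\{2C_0/(1-q),\,2\|S_{\bar p}\|\}$. Call $\theta\in\mathcal B$ *far* if $\|\nabla f(\theta)\|>R\kappa$. Two far points satisfy $\|u-u'\|\le2L\|\theta-\theta'\|/(R\kappa)$. Since $Q$ is Lipschitz in $(\theta,u)$ on the relevant compact set, increasing $R$ gives, for small $\rho$,
$$\|\Psi(\theta)-\Psi(\theta')\|\ge\tfrac14\|\theta-\theta'\|\qquad(\theta,\theta'\text{ far}).\tag{14}$$

**Choice of neighborhoods.** Work in the chart at $\bar p$. Let $y^1,\dots,y^J$ be the skew vectors there, and let $\mathcal L_j$ be the derivative of $(s,y)\mapsto(s,G_s(y))$ at $(0,y^j)$. It is invertible by (12).

Choose small disjoint closed $\|\cdot\|_{\bar p}$-balls $D_j$ around the $y^j$, and then a small ball $\mathcal O$ around $s=0$. By (9), (11) and Lemma 3.2, we can arrange the following for all small $\rho$.

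1. The Lipschitz constant of $\mathcal G-\mathcal L_j$ on $\mathcal O\times D_j$ is below a prescribed small constant depending only on $\mathcal L_j$. In particular, $\mathcal G$ is uniformly bi-Lipschitz there.
2. While $s\in\mathcal O$, no step goes from one $D_j$ to another. If $y^j$ is a peak, no step leaves $D_j$.
3. If $s\in\mathcal O$ and $y\ne0$ lies outside all $D_j$, then $\|y-S_s[\hat y,\hat y]\|\ge c_0>0$.
4. If $y^j$ is a peak and $s,s'\in\mathcal O$, every vector in $E(s)D_j$ is within $\varepsilon/4$ of a peak at $p(s')$.

Now take $t_0$ large, $U$ small, and $\rho$ small, in that order. By continuity, every orbit from $U$ is far up to time $t_0$, at which time it is as close to $\bar p$ as we wish. By (13), its further displacement up to time $t_\rho$ is at most $C\|g_{t_0}\|+C\kappa t_\rho$.

Since $\kappa t_\rho\to0$, we can ensure that the orbit stays in the chart during $[t_0,t_\rho]$, with $s_t\in\mathcal O$ and $\|\theta_t-\bar p\|\le\varepsilon/4$. The same argument with $\kappa=0$ places $p_0(\theta_0)$ in this neighborhood. Finally, (13) shows that the orbit ceases to be far at some time
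$$t_e\le t_1:=\lceil C_1\log(1/\rho)\rceil,$$
and is never far during $[t_e,t_\rho]$.

#### A.3.4. Avoidance of Saddles

**Few steps are exceptional.** Consider an orbit until time $t_\rho$, or until it first hits $\Gamma$. Call $t\ge t_e$ *exceptional* if $y_t$ lies outside all $D_j$. By (9), $\|s_t-s_{t_e}\|=O(\rho^2t_\rho)$. Lemma A.1 at the frozen point $p(s_{t_e})$ therefore gives
$$W(y_{t+1})\le W(y_t)-c\eta\|e(y_t)\|^2+O(\rho^2t_\rho).$$
The errors sum to $O(\rho^2t_\rho^2)=o(1)$, and $W$ is bounded on $\|y\|\le R$. By property 3, there are at most $n_0$ exceptional times, where $n_0$ is independent of $\rho$ and of the orbit.

**Small sets have small preimages.** We pull back a set through one step at a time. At a far step, its measure grows by at most $4^k$, by (14). At a step in $D_j$, it grows by at most a constant factor, by property 1. At an exceptional step, we use Lemma A.2 and $d\theta\asymp\kappa^m\,ds\,dy$. A set of measure $a$ then has preimage of measure at most
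$$C\kappa^m(\kappa^{-m}a)^\gamma\le Ca^\gamma.$$

There are at most $(J+2)^t$ sequences of step types of length $t$. Thus, for $t\le t_\rho$ and $|A|\le1$,
$$\big|\{\theta_0\in U:\theta_t\in A,\ \theta_{t'}\notin\Gamma\text{ for }t'<t\}\big|\le C^t|A|^{\gamma^{n_0}}.\tag{15}$$
Taking $A=\Gamma$ shows that the orbits hitting $\Gamma$ by time $t_\rho$ start in a null set. We discard them.

**The set that lingers at a saddle is thin.** Suppose that $y^j$ is not a peak. By (A2) and Lemma 3.2, $DG_{\bar p}(y^j)$ is diagonalizable, has no eigenvalue $1$, and has an eigenvalue above $1$. Together with (12), this shows that $\mathcal L_j$ is diagonalizable with positive eigenvalues.

Let $\lambda_+>1$ be the largest eigenvalue, and let $\lambda_-<\lambda_+$ be a nonnegative upper bound for the others. Use the maximum norm in an eigenbasis. In property 1, prescribe a Lipschitz constant $\zeta$ with
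$$\lambda_+-\zeta>\max\{1,\lambda_-+\zeta\}.$$

Split the difference of two points of $\mathcal O\times D_j$ as $d_++d_-$, where $d_+$ lies in the top eigenspace and $d_-$ in the sum of the others. If $\|d_-\|\le\|d_+\|$, this inequality persists after one step, and $\|d_+\|$ grows by a factor of at least $\lambda_+-\zeta$.

Hence the set of points remaining in $\mathcal O\times D_j$ for $T$ steps meets each line parallel to a fixed top eigenvector in a set of diameter at most $Ce^{-cT}$. By Fubini's theorem, its measure is at most $Ce^{-cT}$. The same bound holds in the coordinate $\theta$.

**Conclusion.** Combining this bound with (15), we can fix an integer $b\ge2$ with the following property. For $t\ge t_1$ and $bt\le t_\rho$, the initial points whose orbits stay in a given non-peak ball throughout $[t,bt]$ have measure at most
$$C^t\big(Ce^{-c(b-1)t}\big)^{\gamma^{n_0}}\le e^{-t}.$$

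Consider the $n_0+1$ disjoint windows
$$[(2b)^it_1,\ b(2b)^it_1],\qquad0\le i\le n_0.$$
They end at time $O(\log(1/\rho))$, so they lie in $[t_e,t_\rho]$ for small $\rho$. Each orbit has a window with no exceptional time. By property 2, it spends that window in a single $D_j$.

Outside a set of initial points of measure at most $J(n_0+1)e^{-t_1}=o(1)$, the corresponding $y^j$ is a peak. The orbit then stays in $D_j$ until time $t_\rho$. Property 4 and Lemma 3.1 show that the quantity in (5) is at most $\varepsilon$. ∎

### A.4. Proof of Theorem 3.4

For each $\tau\in[0,\tau_*]$, let $\bar y_\tau(\cdot)$ be the smooth branch of stable peaks through $(p(\tau),y(\tau))$. By compactness, these branches exist on neighborhoods of a uniform size, with uniformly bounded derivatives. By local uniqueness, branches with nearby values of $\tau$ agree on smaller neighborhoods of uniform size.

By Lemma 3.2, there are $r_1>0$ and $q<1$ such that
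$$\|G_p(y)-\bar y_\tau(p)\|_p\le q\|y-\bar y_\tau(p)\|_p$$
whenever $\|p-p(\tau)\|\le r_1$ and $\|y-\bar y_\tau(p)\|_p\le r_1$. Extend $\|\cdot\|_p$ to $\mathbb R^k$ using the matrix $(\nabla^2f(p)+P_p)^{-1}$, which is smooth in $p$.

Let $p_t,y_t$ be as in Lemma 3.1, and put
$$\tau_t=\eta\kappa t,\qquad a_t=\|p_t-p(\tau_t)\|,\qquad b_t=\|y_t-\bar y_{\tau_t}(p_t)\|_{p_t}.$$
Initially $a_0\le2d_0$ and $b_0\le C\delta_0$.

Suppose that $a_t,b_t\le r_1$. One step changes $p_t$, the branch value and the norm by $O(\rho^2)$. Thus (3) gives
$$b_{t+1}\le qb_t+C\rho^2.$$
Also $p(\tau_{t+1})=p(\tau_t)+\eta\kappa\,\dot p(\tau_t)+O(\rho^4)$. The drift in (4) is Lipschitz away from $y=0$, so
$$a_{t+1}\le(1+C\kappa)a_t+C\kappa b_t+C\rho^4.$$

Summing the first recursion and applying the discrete Grönwall inequality to the second yields
$$b_t\le q^tb_0+C\rho^2,\qquad a_t\le C(d_0+\rho^2)\qquad(\tau_t\le\tau_*).$$
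For small $\delta_0$ and $\rho$, both bounds are below $r_1$, which closes the induction. The first two assertions of Lemma 3.1 convert them into the stated estimates. ∎

### A.5. Proofs of Theorem 4.1 and Corollary 4.2

The update changes only the component of $\theta$ in $N=\operatorname{span}\{x_l\}$, so we restrict to $N$. There $f$ is convex with a unique, nondegenerate minimizer, and gradient descent with $\eta<1/L$ converges to it from every point. The skew tensor is
$$S=c_\nu\sum_lx_l^{\otimes3},\qquad c_\nu=-\ell'''(z_*)=\nu(1-\nu)(2\nu-1)>0.$$
The vector $w\in N$ with $\langle x_l,w\rangle=1$ for all $l$ verifies (A1).

**Nondegeneracy.** For a skew vector $y$, put $b_l=c_\nu\langle x_l,y\rangle/\|y\|^2$ and $a_l=b_l^2$. Then
$$y=\frac{\|y\|^2}{c_\nu}\sum_la_lx_l,\qquad b=Ka,\qquad M_y=I-2\sum_lb_lx_lx_l^\top+2\hat y\hat y^\top.\tag{16}$$
The operator $M_y-2\hat y\hat y^\top$ equals $-1$ on $\hat y$ and agrees with $M_y$ on $\hat y^\perp$. In the coordinates $(\langle x_l,\cdot\rangle)_l$, its quadratic form has matrix $K^{-1}-2\operatorname{diag}(b)$.

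This matrix is the derivative in $b$ of $K^{-1}b-(b_l^2)_l$. For $b\ne0$, the derivative of that expression in the symmetric matrix $K^{-1}$ is onto. The parametric Sard theorem gives (A2) for almost every $K$.

**Every peak selects one example.** Let $y$ be a peak and let $i$ maximize $b_i$. Suppose that $b_j\ge5/9$ for some $j\ne i$. Choose a nonzero $v\in N$ orthogonal to $y$ and to all $x_l$ with $l\ne i,j$. Then
$$\langle v,M_yv\rangle\le\|v\|^2-\tfrac{10}{9}\sum_l\langle x_l,v\rangle^2\le\big(1-\tfrac{10}{9}(1-\delta)\big)\|v\|^2\le0,$$
a contradiction. Hence $b_l<5/9$ for all $l\ne i$, which implies
$$|b_l-b_l^2|\ge\max\{\tfrac49|b_l|,\ \tfrac45b_l^2\}.\tag{17}$$

By (16), $\|b-a\|\le\delta\|a\|$. The second bound in (17) gives $(\sum_{l\ne i}a_l^2)^{1/2}\le\|a\|/8$, so $a_i\ge0.99\|a\|$. It follows that $|1/b_i-1|\le\delta/0.99$, and therefore $a_i\le1.25$. The first bound in (17) now gives
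$$\sum_{l\ne i}a_l\le\frac{81}{16}\delta^2\|a\|^2\le\frac{81}{16}\cdot\frac{1.25}{0.99^2}\,\delta^2a_i\le6.5\,\delta^2a_i.\tag{18}$$

**Every example has a peak.** Maximize $\sum_l\langle x_l,v\rangle^3$ over unit vectors $v\in N$ with $\langle x_i,v\rangle\ge3/4$. At $v=\hat x_i$, the value is at least
$$0.9^{3/2}-(0.01/0.9)^{3/2}>0.85.$$
On the boundary of this cap, it is at most
$$(3/4)^3+(1.1-9/16)^{3/2}<0.82.$$
The maximizer is therefore interior, and by (A2) it gives a peak. Its largest coordinate is the $i$-th, because $\sqrt{1.1-9/16}<3/4$.

**Convergence.** The variable $s$ is absent here. By (9) and Lemma 3.2, for small $\rho$ the update is a contraction of a fixed small ball around each peak into itself. Its fixed point lies within $O(\rho^2)$ of the peak. By Theorem 3.3, the orbit enters one of these balls with probability tending to one. At the fixed point, (16) and linear independence give
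$$\ell'_l=\kappa\|y\|^2a_l/c_\nu+O(\rho^4).$$
Together with (18), this proves (7) for small $\rho$. ∎

**Gaussian inputs.** Sign changes of the inputs preserve $\|K-I\|$ and the absolute values of the entries of the eigenvectors of $K$. Since $K$ has a density, (A2) holds almost surely for all $2^n$ sign patterns. We may therefore ignore the labels.

By [21], the singular values of the input matrix lie in $[1-2\sqrt{n/k},\,1+2\sqrt{n/k}]$ with probability at least $1-2e^{-n/2}$. On this event we may take $\delta=5\sqrt{n/k}\le1/10$.

Almost surely $K$ has simple spectrum, and each unit eigenvector $o$ is uniform on the sphere up to sign. The cap bound $\mathbb P(|o_l|>h)\le2e^{-nh^2/2}$ shows that, with probability at least $1-2/n$, all eigenvectors satisfy $\|o\|_\infty\le\sqrt{6\log n/n}$.

The Hessian on $\Gamma$ is $\nu(1-\nu)\sum_lx_lx_l^\top$. Its unit eigenvectors in $N$ satisfy $\langle x_l,v\rangle=\sqrt\lambda\,o_l$, where $Ko=\lambda o$. By (7),
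$$\frac{|\langle\nabla f,v\rangle|}{\|\nabla f\|}\le\frac{\sqrt{1.1}\,\|o\|_\infty\cdot1.07\,\ell'_i}{\sqrt{0.9}\,\ell'_i}\le3\sqrt{\frac{\log n}{n}}.$$
The remaining eigenvectors are orthogonal to $N$, and hence to the gradient. ∎

### A.6. Proof of Proposition 4.3

The vectors $z_i$ are orthogonal blocks of coordinates, and $f$ is a sum of functions of separate blocks. Let $v_i$ be the unit normal in block $i$, oriented so that $c_i=-\nabla^3\psi_i(z_i)[v_i,v_i,v_i]>0$. Then $S=\sum_ic_iv_i^{\otimes3}$, and $w=\sum_iv_i$ verifies (A1).

The classification of peaks is the orthogonally decomposable case of [15], which we recall. The coordinates of a skew vector satisfy $y_i=c_iy_i^2/\|y\|^2$. If $\mathcal I$ is its support, then $S[\hat y]/\|y\|$ is the coordinate projector onto $\mathcal I$. Thus $M_y$ has eigenvalue $-1$ with multiplicity $\#\mathcal I-1$, and all its other eigenvalues equal $1$. This proves (A2) and shows that the peaks are exactly the vectors $c_iv_i$.

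The vector $\nabla^3f[v_i,v_i]$ is supported in block $i$. Within that block, $v_i$ is the eigenvector of the simple eigenvalue $\lambda_i$. By first-order perturbation of that eigenvalue, the tangential part of $\nabla^3f[v_i,v_i]$ is $\operatorname{grad}_\Gamma\lambda_i$. ∎

### A.7. Proof of Theorem 4.4

Write points as $(p,x)\in\mathbb R^d\times\mathbb R^{2d}$. Put $\phi_j=4R_0\sqrt d\,p_j$ and
$$v(p)=d^{-1/2}(\cos\phi_1,\sin\phi_1,\dots,\cos\phi_d,\sin\phi_d),\qquad v_j=\frac{\partial_jv}{4R_0}.$$
The vectors $v,v_1,\dots,v_d$ are orthonormal. The matrix $A(p)=(\Lambda(p)-1)I+vv^\top$ has the required spectrum.

Given $X$, define
$$Y=-\frac{X+\nabla\Lambda}{4R_0},\qquad\xi=\frac{Y}{1+\sqrt{1-\|Y\|^2}},\qquad a=\frac{v+\sum_j\xi_jv_j}{\sqrt{1+\|\xi\|^2}}.$$
These are smooth because $\|Y\|\le1/2$. Also $\|a\|=1$ and $2\xi/(1+\|\xi\|^2)=Y$.

Let $\chi$ be a smooth compactly supported cutoff equal to $1$ near $\overline\Omega\times\{0\}$. Set
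$$f_0=\tfrac12\chi\,x^\top A(p)x,\qquad f_X=-\tfrac12\chi\,\langle a(p),x\rangle\|x\|^2.$$
The loss $f_0+\varepsilon f_X$ satisfies the assumptions of Section 3.1.1, with $H_p=A(p)$ and
$$S_p[x,x]=\varepsilon\big(\|x\|^2a+2\langle a,x\rangle x\big).$$

Condition (A1) holds because $S_p[a]=\varepsilon(I+2aa^\top)$. The skew vector equation forces $y$ to be parallel to $a$, and its only solution is $y=3\varepsilon a$. The operator $M_y$ equals $1$ on $a$ and $1/3$ on $a^\perp$. Hence $p$ is regular, and $y$ is its unique peak. This peak is stable because $\lambda_{\max}(H_pM_y)\le\Lambda(p)<2/\eta$.

Finally, the $j$-th component of (6) is
$$-a^\top(\partial_jA)a=-\partial_j\Lambda-2\langle a,v\rangle\langle a,\partial_jv\rangle=-\partial_j\Lambda-4R_0Y_j=X_j.\qquad∎$$
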